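# Three periods identify a quantile fixed effects model with arbitrary rank persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

I study the panel model $Y_{it}=X_{it}'\beta(U_{it})+V_{it}$, in which both the rank $U_{it}$ and the additive term $V_{it}$ are endogenous. Given the regressor history, the two are independent and have unknown distributions that do not change over time. Their serial dependence is unrestricted. The model covers time-invariant ranks, fixed effects quantile regression, and every degree of persistence in between. Under slope heterogeneity and a regularity condition at one end of the rank distribution, three periods point identify the whole coefficient function. This holds for any number of continuous regressors, without instruments, stayers, or any condition on the shape of the distribution of $V_{it}$. Two periods do not suffice. I also give an estimator that is uniformly consistent with the number of periods fixed.

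## 1 Introduction

A structural quantile model writes an outcome as $X'\beta(U)$, where the scalar rank $U$ is uniform. Liu (2024) uses panel data to let the rank depend on the regressors without an instrument. The model there is
$$Y_{it}=X_{it}'\beta(U_i)+V_{it},\tag{1}$$
with a rank that never changes. Fixed effects quantile regression (FE-QR), in the form studied by Canay (2011), is
$$Y_{it}=X_{it}'\beta(U_{it})+\alpha_i,\tag{2}$$
with an exogenous rank that is redrawn every period.

Liu's analysis leaves two problems. One is panel length. The estimator for (1) sorts individual time series regressions, and its theory needs $T$ to grow faster than $n^6$ when those regressions converge at the usual rate. The other is that the researcher must know how persistent the rank is. In Liu's simulations, the estimators for (1) and (2) are each badly biased when the data are close to the other model.

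I address both problems with the model
$$Y_{it}=X_{it}'\beta(U_{it})+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.\tag{3}$$
Each regressor history has its own unknown rank distribution and its own unknown distribution of $V_{it}$. Nothing is assumed about the dependence of either variable across periods.

This paper has three results. First, $T=3$ identifies $\beta(\cdot)$ and both families of conditional distributions, up to a location normalization. The number of regressors may exceed the number of periods, in which case individual regressions cannot even be computed.

Second, three is the smallest such number. I construct two observationally equivalent structures with $T=2$ and different slope functions. I also show that no fixed $T$ suffices if $U_{it}$ and $V_{it}$ may be dependent given the regressors.

Third, a minimum distance estimator is consistent for $\beta(\tau)$, uniformly in $\tau$, as $n\to\infty$ with $T\ge3$ fixed. It fits one rank distribution per individual and needs no smoothness of these distributions in the regressors.

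My assumptions do not nest Liu's. I drop the long panel and the constant rank. I add conditional independence, time homogeneity, continuous regressors, monotonicity on their whole support, and the support, regularity and heterogeneity conditions of Section 2.2.

**Literature.** Most FE-QR theory lets $T$ grow (Koenker, 2004; Kato, Galvao and Montes-Rojas, 2012; Arellano, Higgins and Weidner, 2026). With fixed $T$, a restriction at a single quantile generally gives only set identification (Rosen, 2012; Khan and Tamer, 2026b). The fixed-$T$ point identification results closest to mine each remove one feature of (3).

One group takes the rank to be exogenous. Canay (2011) and Ponomareva (2011) identify versions of (2). Hausman, Liu, Luo and Palmer (2021) identify the cross-sectional version of (3) when the regressors, rank and error are mutually independent.

A second group removes the additive term. Powell (2022) and Ishihara (2020) allow an endogenous rank whose conditional distribution is the same in every period. Their arguments invert the outcome equation for the rank, which $V_{it}$ makes impossible.

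A third group keeps the heterogeneity constant over time. Evdokimov (2010) allows a nonparametric structural function, but needs stayers and restricts the serial dependence of the errors. Arellano and Bonhomme (2012) also restrict that dependence. Botosaru and Powell (2026) leave it free and instead take the errors to be independent of the regressors. The last two papers allow multidimensional heterogeneity, and the number of periods they need grows with the number of random coefficients.

To my knowledge, no earlier result identifies $\beta(\cdot)$ at any fixed $T$ when an endogenous, time-varying rank is combined with an additive term of unknown distribution.

Time homogeneity is used as in Chernozhukov, Fernández-Val, Hahn and Newey (2013). Khan and Tamer (2026a) show that imposing it on a quantile residual forces constant slopes. Here it is imposed on $(U_{it},V_{it})$, which has no such implication.

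The proof borrows several ideas. Equation (4) below is the cross-relation of multichannel blind deconvolution (Xu, Liu, Tong and Kailath, 1995). Iterating monotone maps between regressor values follows D'Haultfœuille and Février (2015) and Torgovitsky (2015). The comparison of supports is a case of Titchmarsh's (1926) convolution theorem. Lemma B.2 uses the truncated expansions familiar from analytic stationary phase (Sjöstrand, 1982).

**Paper structure and notation.** Section 2 gives the identification results and Section 3 the estimator. Proofs are in the appendices. A prime denotes a transpose and a dot denotes a derivative. The intercept of a coefficient vector $\beta$ is $\beta_0$, and its slope part is $\beta_{-1}$. The imaginary unit is $\mathrm i$.

## 2 Model and Identification

In (3), let $X_{it}=(1,Z_{it}')'\in\mathbb R^K$ with $K\ge2$. The regressor history is $\mathbf X_i=(X_{i1},\dots,X_{iT})$, with realization $\mathbf x=(x_1,\dots,x_T)$.

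### 2.1 Model interpretation

Setting $U_{it}=U_i$ gives (1), and setting $V_{it}=\alpha_i$ with an exogenous rank gives (2). The intermediate specification in Liu's simulations is $U_{it}=F(U_i+\tilde V_{it})$, where $\tilde V_{it}$ is a transitory shock and $F$ restores uniformity. Model (3) allows this specification with any shock distribution. At the same time, $V_{it}$ may be the sum of an individual effect and a serially correlated measurement error, both related to $\mathbf X_i$.

### 2.2 Formal assumptions and results

**Assumption 1 (Regressors).** $(Z_{i1},\dots,Z_{iT})$ has a Lebesgue density.

**Assumption 2 (Time homogeneity).** Given $\mathbf X_i=\mathbf x$, the variables $U_{it}$ and $V_{it}$ are independent for each $t$. Their laws $P_{\mathbf x}$ and $\nu_{\mathbf x}$ do not depend on $t$.

**Assumption 3 (Rank variable).** The mixture $\mathrm E[P_{\mathbf X_i}]$ is $\mathrm{Unif}(0,1)$, and $P_{\mathbf X_i}$ has support $[0,1]$ almost surely.

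**Assumption 4 (Monotonicity).** The function $\beta:[0,1)\to\mathbb R^K$ is continuous. The map $u\mapsto x'\beta(u)$ is strictly increasing at $x=X_{it}$ almost surely, and at a known point $x=x^*$.

The support of the history may be an arbitrarily small ball that contains no stayers. The law $\nu_{\mathbf x}$ needs no density or moments, and its characteristic function may have zeros.

It helps to separate the curve traced by $\beta$ from the distribution along it. Define the sorting index $g$ and the curve $b$ by
$$g(u)=x^{*\prime}[\beta(u)-\beta(0)],\qquad b(g(u))=\beta(u)-\beta(0).$$
Then $b$ is defined on $[0,\bar w)$, where $\bar w=g(1-)\le\infty$, and $x^{*\prime}b(w)=w$. Let $G_{\mathbf x}$ be the law of $g(U_{it})$ given $\mathbf X_i=\mathbf x$.

**Assumption 5 (Regularity at the lowest rank).** One of the following holds.

(a) The curve $b$ is twice continuously differentiable on some interval $[0,\epsilon]$. For almost every $\mathbf x$, the law $G_{\mathbf x}$ has a positive Lipschitz density on some interval $[0,\epsilon_{\mathbf x}]$.

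(b) The curve $b$ equals a convergent power series on some interval $[0,\epsilon]$. For almost every $\mathbf x$ and every $\gamma>0$, $G_{\mathbf x}[0,w]\ge\exp(-w^{-\gamma})$ for all small $w>0$.

**Assumption 6 (Slope heterogeneity).** $\dot b_{-1}(0)\ne0$, and $\inf_{u\ge\epsilon}\|\beta_{-1}(u)-\beta_{-1}(0)\|>0$ for every $\epsilon\in(0,1)$.

Assumption 5 concerns only an arbitrarily short interval of ranks. Neither part requires continuity or uniformity in $\mathbf x$.

Part (a) asks for finite smoothness. Part (b) asks more of the curve and very little of selection. The conditional rank distribution needs no density, and any bound $G_{\mathbf x}[0,w]\ge c(\mathbf x)w^{M(\mathbf x)}$ with $c(\mathbf x)>0$ is enough. The curve condition in (b) holds for location-scale models, where $b$ is linear, and for polynomials and splines with $\dot g(0)>0$.

Assumption 6 holds if one slope is strictly monotone and has a nonzero initial derivative along the curve. Some heterogeneity is necessary, because with constant slopes $\beta_0(U_{it})$ cannot be separated from $V_{it}$.

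The highest rank can be used in place of the lowest, by replacing $(Y,U,V)$ with $(-Y,1-U,-V)$. With this change, part (b) covers Liu's main simulation designs, which have $\beta(u)=(u,u^2)'$, at every level of persistence once the regressor is restricted to be positive.

Define
$$\varphi_t(\xi\mid\mathbf x)=\mathrm E[e^{\mathrm i\xi Y_{it}}\mid\mathbf X_i=\mathbf x],\qquad \psi(\xi;x,\beta,P)=\int e^{\mathrm i\xi x'\beta(u)}\,dP(u).$$
By Assumption 2, $\varphi_t$ is the product of $\psi(\xi;x_t,\beta,P_{\mathbf x})$ and the characteristic function of $\nu_{\mathbf x}$. The true pair $(\beta,P)$ therefore solves the following equations in $(\tilde\beta,\tilde P)$:
$$\varphi_1(\xi\mid\mathbf x)\,\psi(\xi;x_t,\tilde\beta,\tilde P_{\mathbf x})=\varphi_t(\xi\mid\mathbf x)\,\psi(\xi;x_1,\tilde\beta,\tilde P_{\mathbf x}),\qquad t=2,3,\quad|\xi|\le1.\tag{4}$$
These equations do not involve $\nu_{\mathbf x}$, and they are linear in $\tilde P_{\mathbf x}$.

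**Theorem 1 (Identification).** *Let $T\ge3$ and let Assumptions 1–6 hold. Suppose $(\tilde\beta,\tilde P)$ satisfies Assumptions 3 and 4 and the same part of Assumption 5, and solves (4) for almost every $\mathbf x$. Then*
$$\tilde\beta_{-1}(\cdot)=\beta_{-1}(\cdot),\qquad \tilde\beta_0(\cdot)-\beta_0(\cdot)\text{ is constant},\qquad \tilde P_{\mathbf X_i}=P_{\mathbf X_i}\ \text{ a.s.}$$
*Hence $\beta(\cdot)$, $P_{\mathbf x}$ and $\nu_{\mathbf x}$ are identified, up to moving one constant between $\beta_0(\cdot)$ and $V_{it}$.*

The location-scale case suggests why three periods are needed. If $Y_{it}=(\theta+Z_{it})B_{it}+V_{it}$ and variances exist, then
$$\mathrm{Var}(Y_{it}\mid\mathbf x)=(\theta+z_t)^2\,\mathrm{Var}(B_{it}\mid\mathbf x)+\mathrm{Var}(V_{it}\mid\mathbf x).$$
Two periods determine the two unknown variances, and the third determines $\theta$. In the general model there are two unknown distributions per history, and $\theta$ is replaced by an unknown curve.

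**Proposition 2 (Sharpness).**

*(i) With $T=2$, there are two structures that satisfy Assumptions 1–6, with part (b) of Assumption 5, and generate the same distribution of the data but have different slope functions.*

*(ii) The same is true for every fixed $T$ if the independence of $U_{it}$ and $V_{it}$ is removed from Assumption 2.*

### 2.3 Parameter interpretation

As in Liu (2024), $\beta_{-1}(\tau)$ is the causal effect of the regressors at rank $\tau$. Where monotonicity holds, $x'\beta(\tau)$ is the structural quantile function of the outcome net of $V_{it}$, in the sense of Chernozhukov and Hansen (2005).

Theorem 1 also identifies the law of the full counterfactual outcome $x'\beta(U_{it})+V_{it}$, in the population and given the history. This law does not depend on the location normalization. Quantile treatment effects on the observed outcome are therefore identified as well.

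## 3 Estimation

### 3.1 Estimator

**Assumption 7 (Sampling and parameter space).** The observations are iid over $i$. The true $\beta$ lies in a compact set $\mathcal B\subset C([0,1];\mathbb R^K)$ whose members satisfy $\tilde\beta_0(0)=0$. Almost surely, $P_{\mathbf X_i}$ lies in a convex, weakly closed set $\mathcal P$ of laws with support $[0,1]$. Every member of $\mathcal B$, combined with any members of $\mathcal P$, satisfies Assumption 4 and the same part of Assumption 5.

For example, fix $M>1$ and let $\mathcal P$ contain the laws with an $M$-Lipschitz density bounded below by $1/M$. Let $\mathcal B$ contain the normalized functions with $C^{2,1}$ norm at most $M$ for which the derivative of $x'\tilde\beta(u)$ is at least $1/M$, at $x^*$ and on the support of the regressors.

The estimator has two steps.

**Step 1.** For each $i$, let $\hat\varphi_{it}(\xi)$ be the average of $e^{\mathrm i\xi Y_{jt}}$ over the $k_n$ individuals $j\ne i$ whose histories are nearest to $\mathbf X_i$.

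**Step 2.** Define
$$\Gamma(\mathbf x,\varphi,\tilde\beta,P)=\sum_{t=2}^3\int_{-1}^1\big|\varphi_1(\xi)\psi(\xi;x_t,\tilde\beta,P)-\varphi_t(\xi)\psi(\xi;x_1,\tilde\beta,P)\big|\,d\xi .$$
Choose $(\hat\beta,\hat P_1,\dots,\hat P_n)\in\mathcal B\times\mathcal P^n$ measurably to minimize, within $1/n$,
$$\frac1n\sum_{i=1}^n\Gamma(\mathbf X_i,\hat\varphi_i,\tilde\beta,P_i)+\int_0^1\Big|\frac1n\sum_{i=1}^nP_i[0,u]-u\Big|\,du.\tag{5}$$

For a given $\tilde\beta$, the problem is convex in $(P_1,\dots,P_n)$.

### 3.2 Uniform consistency

**Theorem 3 (Uniform consistency).** *Let $T\ge3$ be fixed and let Assumptions 1–7 hold. If $k_n\to\infty$ and $k_n/n\to0$, then*
$$\sup_{\tau\in[0,1]}\|\hat\beta(\tau)-\beta(\tau)\|=o_p(1).$$

I do not prove a rate. When $V_{it}$ is normal, the problem involves Gaussian deconvolution, where nonparametric rates are logarithmic (Fan, 1991). The root-$n$ rate of long panels should not be expected here.

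## 4 Conclusion

Structural quantile effects can be recovered from a short panel without deciding how persistent the rank is. Three periods suffice even when both the rank and the additive term are endogenous, and two do not. The proof relies on a finite endpoint of the coefficient curve and on continuous regressors. Curves that are unbounded at both ends, discrete regressors, and inference remain open.

## References

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79, 987–1020.

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Botosaru, I. and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Canay, I. A. (2011). A simple approach to quantile regression for panel data. *Econometrics Journal* 14, 368–386.

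Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper, Princeton University.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Hausman, J., H. Liu, Y. Luo and C. Palmer (2021). Errors in the dependent variable of quantile regression models. *Econometrica* 89, 849–873.

Ishihara, T. (2020). Identification and estimation of time-varying nonseparable panel data models without stayers. *Journal of Econometrics* 215, 184–208.

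Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics* 170, 76–91.

Khan, S. and E. Tamer (2026a). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

Khan, S. and E. Tamer (2026b). Identification in linear quantile panel models. arXiv:2609.10925.

Koenker, R. (2004). Quantile regression for longitudinal data. *Journal of Multivariate Analysis* 91, 74–89.

Liu, X. (2024). A quantile-based nonadditive fixed effects model. arXiv preprint.

Ponomareva, M. (2011). Identification in quantile regression panel data models with fixed effects and small T. Working paper, University of Western Ontario.

Powell, D. (2022). Quantile regression with nonadditive fixed effects. *Empirical Economics* 63, 2675–2691.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque* 95.

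Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* 25, 283–302.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.

## Appendix A Main Proofs

### Proof of Theorem 1

**Main idea of proof.** Parts 1 and 2 show that the true and candidate curves have the same initial slopes and the same tangent. Part 3 shows that the curves coincide near zero and that the conditional laws are proportional there. It treats the two parts of Assumption 5 separately. Part 4 extends the agreement to all ranks.

**Conventions.** Tildes mark objects built from the candidate. I fix a history outside a null set, suppress it, and use periods $t=1,2,3$. Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the history.

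By Assumption 1, a property of $(z_1,z_2,z_3)$ that has positive probability holds on a set of positive Lebesgue measure. Fubini's theorem then lets me fix some of the $z_t$ and vary the others over a set of positive measure. A real-analytic function on a connected open set that vanishes on such a set is identically zero.

Define
$$q_t(w)=x_t'b(w),\qquad a_t=x_t'\dot b(0),\qquad \eta_t=x_t/a_t,\qquad L_t(s)=\int e^{-sq_t(w)}\,dG(w),$$
and let $\mu_t$ be the image of $G$ under $q_t$.

Since $x^{*\prime}\dot b(0)=1$, the number $a_t$ is a nonzero affine function of $z_t$. Monotonicity then gives $a_t>0$ almost surely, and likewise $\tilde a_t>0$. By Assumption 6, $a_1,a_2,a_3$ are almost surely distinct. By Assumption 3, $G$ and $\tilde G$ almost surely have no atom at zero.

Choose $w_0>0$ so that both curves have the smoothness in Assumption 5 on $[0,w_0]$. Put $\Lambda(s)=\int_{[0,w_0]}e^{-sw}dG(w)$. For large $s$, $\Lambda(s)\ge e^{-1}G[0,1/s]$. Either part of Assumption 5 therefore gives
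$$-\log\Lambda(s)=O(s^\epsilon)\quad\text{for every }\epsilon>0.\tag{A.1}$$

The range $w>s^{\epsilon-1}$ contributes $O(e^{-cs^\epsilon})$ to each integral in the next display, which is negligible by (A.1). On the remaining range, $sq_t(w)=sa_tw+O(s^{2\epsilon-1})$. Hence, for every $\epsilon>0$ and $k\ge1$,
$$\frac{L_t(s)}{\Lambda(a_ts)}=1+O(s^{\epsilon-1}),\qquad \sup_{|\sigma-s|\le s^{4/5}}\frac{\Lambda(\sigma)}{\Lambda(s)}=O(1),\qquad \frac{\int_{[0,w_0]}(sw)^ke^{-sw}dG}{\Lambda(s)}=O(s^\epsilon).\tag{A.2}$$
The same statements hold for the candidate.

Finally, let $\mathcal M_\epsilon f=\int_1^\infty f(s)s^{-1-\epsilon}ds$. Suppose $f$ is continuous on $(0,\infty)$ and is $O(s^\gamma)$ at infinity for every $\gamma>0$. A change of variable gives, for fixed $a>0$,
$$\mathcal M_\epsilon[f(a\,\cdot)]=a^\epsilon\mathcal M_\epsilon f+O(1)\qquad\text{as }\epsilon\downarrow0.\tag{A.3}$$

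#### Part 1: Removing the additive term

The characteristic function of $\nu$ is nonzero near the origin. So (4) gives $\psi_1\tilde\psi_t=\psi_t\tilde\psi_1$ on an interval, where
$$\psi_t(\xi)=e^{\mathrm i\xi x_t'\beta(0)}L_t(-\mathrm i\xi).$$
Both sides are holomorphic in the upper half-plane and continuous up to the real line. By the reflection principle they agree throughout.

Set $\xi=\mathrm is$, take logarithms, and divide by $s\to\infty$. Since $\log L_t(s)$ and $\log\tilde L_t(s)$ are $o(s)$, this gives $(x_t-x_1)'[\tilde\beta(0)-\beta(0)]=0$ almost surely. Thus $\tilde\beta_{-1}(0)=\beta_{-1}(0)$, and
$$R(s):=\tilde L_t(s)/L_t(s)\quad\text{does not depend on }t,\qquad s>0.\tag{A.4}$$
This statement is symmetric in the three periods, so they may be relabeled.

#### Part 2: The tangents agree

Let $\kappa=-\log\Lambda\ge0$. By (A.2) and (A.4),
$$\tilde\kappa(\tilde a_ts)-\tilde\kappa(\tilde a_1s)=\kappa(a_ts)-\kappa(a_1s)+O(s^{-1/2}).$$
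Applying $\mathcal M_\epsilon$ gives
$$(\tilde a_t^\epsilon-\tilde a_1^\epsilon)\,\mathcal M_\epsilon\tilde\kappa=(a_t^\epsilon-a_1^\epsilon)\,\mathcal M_\epsilon\kappa+O(1).$$

Because $G$ has no atom at zero, $\kappa(s)\to\infty$, so $\epsilon\mathcal M_\epsilon\kappa\to\infty$. After division by this quantity, the right side converges to $\log(a_t/a_1)\ne0$ for $t=2,3$. Therefore $\tilde a_t\neq\tilde a_1$, the ratio $\mathcal M_\epsilon\tilde\kappa/\mathcal M_\epsilon\kappa$ has a limit $p\in(0,\infty)$, and
$$a_t/a_1=(\tilde a_t/\tilde a_1)^p,\qquad t=2,3.$$

Fix $z_1,z_2$, which fixes $p$. The equation for $t=3$ holds on a set of $z_3$ of positive measure, and hence on the half-space $\{\tilde a_3>0\}$. Both $a_3$ and $\tilde a_3$ are nonconstant affine functions of $z_3$, so $p=1$ and the two tangent vectors are proportional. Both have inner product one with $x^*$, so they are equal. In particular, $\tilde a_t=a_t$.

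#### Part 3: Agreement near zero

I prove the following claim.

> **(L)** $\tilde b=b$ near zero. For almost every history there is $c_0\in(0,\infty)$ such that $D:=\tilde G-c_0G$ vanishes on a neighborhood of zero.

Given $c_0$, write $D_t=\tilde\mu_t-c_0\mu_t$. Its Laplace transform is $(R-c_0)L_t$.

#### Part 3a: Proof of (L) under Assumption 5(a)

*A functional equation.* Order the periods so that $a_1<a_2<a_3$. Let $f,\tilde f$ be the densities of $G,\tilde G$ near zero, and set $c_0=\tilde f(0)/f(0)$. Near zero, $\mu_t$ has a Lipschitz density $f_t$ with $f_t(0)=f(0)/a_t$, and similarly for $\tilde\mu_t$. Define
$$F_t(y)=D_t[0,y],\qquad \zeta(w)=\frac{F_3(q_3(w))}{\tilde f(0)\,w},\qquad \delta(w)=\frac{\tilde b(w)-b(w)}w .$$
Both $\zeta$ and $\delta$ are $O(w)$. So both are finite in the norm
$$\|h\|_w=\sup_{0<v\le w}(w/v)^{1/2}|h(v)|.$$

By (A.4), $f_3*F_t=f_t*F_3$ near zero. Differentiating gives
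$$f_3(0)F_t+\dot f_3*F_t=f_t(0)F_3+\dot f_t*F_3.$$
For small $y$ this first yields $\sup_{[0,y]}|F_t|\le C\sup_{[0,y]}|F_3|$, and then
$$a_tF_t(y)=a_3F_3(y)+O\Big(y\sup_{[0,y]}|F_3|\Big).\tag{A.5}$$

Next, $\tilde\mu_t[0,\tilde q_t(w)]=\tilde G[0,w]$ and $\tilde q_t(w)-q_t(w)=w\,x_t'\delta(w)$. Hence
$$F_t(q_t(w))=D[0,w]-\tilde f(0)\,w\,\eta_t'\delta(w)\,[1+O(w)].\tag{A.6}$$

For $t=1,2$, let $\Theta_t=q_3^{-1}\circ q_t$ and $\theta_t=a_t/a_3$. Then $\Theta_t(w)=\theta_tw[1+O(w)]\le\bar\theta w$ near zero, for some $\bar\theta<1$. By (A.5),
$$\frac{F_t(q_t(w))}{\tilde f(0)\,w}=\zeta(\Theta_t(w))+O(w\|\zeta\|_w).$$
Subtracting (A.6) for period $t$ from (A.6) for period 3 removes $D[0,w]$:
$$\zeta(w)-\zeta(\Theta_t(w))=(\eta_t-\eta_3)'\delta(w)+O\big(w\|\zeta\|_w+w\|\delta\|_w\big).\tag{A.7}$$
It follows that $\|\zeta\|_w\le(\bar\theta^{1/2}+Cw)\|\zeta\|_w+C\|\delta\|_w$. Thus $\|\zeta\|_w\le C\|\delta\|_w$ for small $w$.

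To prove (L), it is therefore enough to show that $\delta$ vanishes near zero. Summing (A.7) over the iterates $\Theta_t^j(w)$ gives
$$\zeta(w)=(\eta_t-\eta_3)'\sum_{j\ge0}\delta(\Theta_t^j(w))+O(w\|\delta\|_w),\qquad t=1,2.\tag{A.8}$$

*Rescaling.* Suppose $\delta$ vanishes on no neighborhood of zero. Let $w_n$ maximize $|\delta(v)|/\sqrt v$ over $(0,1/n]$, so that $\|\delta\|_{w_n}=|\delta(w_n)|>0$. The functions
$$\delta_n(v)=\delta(w_nv)/|\delta(w_n)|$$
do not depend on the history. They satisfy $|\delta_n(v)|\le\sqrt v$ and $x^{*\prime}\delta_n(v)=0$ on $(0,1]$. Along a subsequence, $\delta_n(1)\to d$ with $|d|=1$, and $\delta_n\to\delta_\infty$ weak-$*$ in $L^\infty(0,1)$.

Let $\Theta_{tn}(v)=\Theta_t(w_nv)/w_n$. Choose a labeling under which $a_1<a_2<a_3$ has positive probability. By (A.8), on a set $\mathcal Z$ of $(z_1,z_2,z_3)$ of positive measure,
$$(\eta_1-\eta_3)'\sum_{j\ge0}\delta_n(\Theta_{1n}^j(v))-(\eta_2-\eta_3)'\sum_{j\ge0}\delta_n(\Theta_{2n}^j(v))\to0\tag{A.9}$$
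uniformly in $v\in(0,1]$. The $j$th terms are bounded by $C\bar\theta^{j/2}$, locally uniformly in $(z_1,z_2,z_3)$.

By the implicit function theorem, $\Theta_{tn}^j(v)\to\theta_t^jv$ in $C^1$, jointly in $v$ and locally in $(z_1,z_2,z_3)$. I use two elementary facts.

**(F1)** Suppose maps $\vartheta_n$ from a box into $(0,1]$ converge in $C^1$ to $\vartheta$, and one partial derivative of $\vartheta$ is bounded away from zero. Then $\delta_n\circ\vartheta_n\to\delta_\infty\circ\vartheta$ weak-$*$. This follows by changing variable in that coordinate.

**(F2)** If $x^{*\prime}d_0=0$ and $(\eta_1-\eta_2)'d_0=0$ on a set of $(z_1,z_2)$ of positive measure, then $d_0=0$. Indeed, fixing $z_1$ gives $d_0=(\eta_1'd_0)\dot b(0)$, and multiplying by $x^{*\prime}$ shows that the scalar factor is zero.

*The weak limit is zero.* Apply (F1) to (A.9) in the variable $v$. For each point of $\mathcal Z$ and almost every $v\in(0,1)$,
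$$(\eta_1-\eta_3)'\sum_{j\ge0}\delta_\infty(\theta_1^jv)=(\eta_2-\eta_3)'\sum_{j\ge0}\delta_\infty(\theta_2^jv).$$
Apply the two commuting operators $h\mapsto h-h(\theta_t\,\cdot)$, $t=1,2$, and replace $v$ by $a_3v$. For almost every $v<1/a_3$,
$$(\eta_1-\eta_2)'\delta_\infty(a_3v)+(\eta_3-\eta_1)'\delta_\infty(a_2v)+(\eta_2-\eta_3)'\delta_\infty(a_1v)=0.\tag{A.10}$$

For $\chi\in C_c^\infty(1/2,1)$, the smooth function $\bar\delta(v)=\int\delta_\infty(rv)\chi(r)\,dr$ satisfies (A.10) at every $v<1/a_3$. Fix $(z_1,z_2)$ whose section of $\mathcal Z$ has positive measure, and multiply (A.10) by $a_3$. The last two terms become affine in $z_3$.

A smooth function that vanishes on a measurable set has zero Hessian at each density point of that set. Take a density point of the section and let $v$ vary over $(0,1/a_3)$. Since $a_3$ is nonconstant in $z_3$, the function
$$y\mapsto y\,(\eta_1-\eta_2)'\bar\delta(y)$$
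has zero second derivative on $(0,1)$. It is also $O(y^{3/2})$, so it is zero. By (F2), $\bar\delta=0$. Since $\chi$ is arbitrary, $\delta_\infty=0$.

*The contradiction.* Set $v=1$ in (A.9). Apply (F1) in the variables $(z_1,z_2,z_3)$, on a small box that meets $\mathcal Z$ in a set of positive measure. For $j\ge1$, the function $\theta_t^j$ has a nonvanishing partial derivative there. So all terms with $j\ge1$ converge weak-$*$ to zero.

The terms with $j=0$ converge to $(\eta_1-\eta_2)'d$, which must therefore vanish on a set of positive measure. By (F2), $d=0$, contradicting $|d|=1$. This proves (L).

#### Part 3b: Proof of (L) under Assumption 5(b)

*The constant $c_0$.* Order the periods so that $a_1<a_2<a_3$. Let $\lambda_t=a_t/a_1$ and $H=\tilde\Lambda/\Lambda$. By (A.2) and (A.4),
$$\log H(\lambda_ts)-\log H(s)=O(s^{-1/2}).$$
Hence $\lim_j\log H(\lambda_2^js)$ exists, is continuous in $s$, and differs from $\log H(s)$ by $O(s^{-1/2})$. The limit is unchanged when $s$ is multiplied by $\lambda_2$ or $\lambda_3$. Almost surely $\log\lambda_3/\log\lambda_2$ is irrational, so the limit is constant. Thus $H(s)\to c_0\in(0,\infty)$.

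In the rest of this part, integrals with respect to $G$, $\tilde G$ and $D$ are over $[0,w_0]$. Define
$$h=H-c_0,\qquad \ell_t(s)=\int e^{-sq_t}dD,\qquad \Delta_t(s)=\frac{\int(e^{-s\tilde q_t}-e^{-sq_t})\,d\tilde G}{L_t(s)}.$$
Then $h(s)\to0$, and
$$R(s)-c_0=\ell_t(s)/L_t(s)+\Delta_t(s)+O(e^{-cs}).\tag{A.11}$$

Apply Lemma B.2 at $\sigma=a_ts$ to the map $q_t/a_t$, with $\rho=\sigma^{3/5}$ and $r=\sigma^{4/5}$. For $y\ge0$ and large $\sigma$,
$$y^{1-2\sigma^{-1/5}}\le e^2\big(y+e^{-\sigma^{1/5}}\big).$$
Write $\bar h(s)=\max_{|\sigma-s|\le s^{4/5}}|h(\sigma)|$. The lemma, (A.1) and (A.2) give
$$\ell_t(s)/L_t(s)=h(a_ts)+O\big(s^{-1/5}\bar h(a_ts)+e^{-cs^{1/5}}\big).\tag{A.12}$$

*A decay bound.* Comparing (A.11) for $t=1$ and $t=2$ gives
$$|h(s)-h(\lambda_2s)|\le Cs^{-1/5}[\bar h(s)+\bar h(\lambda_2s)]+CE(s),$$
where $E(s)=e^{-cs^{1/5}}+|\Delta_1(s/a_1)|+|\Delta_2(s/a_1)|$. This has the following consequence.

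**(F3)** Let $\omega(s)$ be a positive power of $s$ or $\exp(s^{1/6})$. If $\omega E=O(s^{-\epsilon})$ for some $\epsilon>0$, then $\omega h$ is bounded on $[1,\infty)$.

To prove it, let $\omega_N=\min(\omega,N)$ and $A_N=\sup_{s\ge1}\omega_N|h|<\infty$. The function $\omega_N$ is nondecreasing, and $\omega_N(s)\le C\omega_N(s-s^{4/5})$ for large $s$, uniformly in $N$. Since $h\to0$, for $s\ge s_0$,
$$\omega_N(s)|h(s)|\le\sum_{j\ge0}\omega_N(\lambda_2^js)\,|h(\lambda_2^js)-h(\lambda_2^{j+1}s)|\le Cs_0^{-1/5}A_N+C.$$
For $s_0$ large, $A_N\le A_N/2+C'$ with $C'$ independent of $N$. Letting $N\to\infty$ proves (F3).

*The power series agree.* Suppose $\tilde b(w)-b(w)=d\,w^k+O(w^{k+1})$ with $d\ne0$. Then $k\ge2$ by Part 2, and $x^{*\prime}d=0$. Let
$$m(s)=\frac{\int(sw)^ke^{-sw}d\tilde G}{\Lambda(s)}.$$
By (A.2) and $H\to c_0$, $m(s)=O(s^\epsilon)$ for every $\epsilon>0$.

For small $\epsilon$ and $w\le s^{\epsilon-1}$,
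$$e^{-s\tilde q_t(w)}-e^{-sq_t(w)}=e^{-sa_tw}\big[-s\,(x_t'd)\,w^k+O(s^{1/2-k})\big].$$
Consequently,
$$\Delta_t(s)=-(\eta_t'd)\,(a_ts)^{1-k}m(a_ts)+O(s^{1/2-k}).$$

By (F3), $h_1(s):=s^{k-1}h(s)$ is $O(s^\epsilon)$ for every $\epsilon>0$. Equations (A.11) and (A.12) now read
$$s^{k-1}[R(s)-c_0]=a_t^{1-k}\big[h_1(a_ts)-(\eta_t'd)\,m(a_ts)\big]+O(s^{-1/6}).$$
Apply $\mathcal M_\epsilon$ and use (A.3). For a number $A_\epsilon$ that does not depend on $t$,
$$A_\epsilon\,a_t^{k-\epsilon}=a_t\,\mathcal M_\epsilon h_1-(x_t'd)\,\mathcal M_\epsilon m+O(1),\qquad t=1,2,3.$$
Eliminating $A_\epsilon$ and $\mathcal M_\epsilon h_1$ gives
$$\det\big[\,x_t'd,\ \ a_t,\ \ a_t^{k-\epsilon}\,\big]_{t=1,2,3}\cdot\mathcal M_\epsilon m=O(1).\tag{A.13}$$

The function $\Lambda$ is decreasing and $\tilde G$ has no atom at zero. So
$$\int_S^\infty m(s)\frac{ds}s\ge\frac1{\Lambda(S)}\int\!\!\int_{Sw}^\infty y^{k-1}e^{-y}\,dy\,d\tilde G(w)\ge H(S)\to c_0>0.$$
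The tail integrals do not tend to zero, so $\int_1^\infty m(s)\,ds/s=\infty$ and $\mathcal M_\epsilon m\to\infty$. By (A.13), $\det[x_t'd,\,a_t,\,a_t^k]=0$ almost surely.

However, $x'd$, $x'\dot b(0)$ and $(x'\dot b(0))^k$ are linearly independent polynomials in $z$. The third has degree $k\ge2$. The first two are independent because $d\ne0$, $x^{*\prime}d=0$ and $x^{*\prime}\dot b(0)=1$. The determinant is therefore a nonzero polynomial in $(z_1,z_2,z_3)$, a contradiction. Hence $\tilde b=b$ on $[0,w_0]$.

*The laws are proportional.* Now $\Delta_t=0$, so (F3) gives $h(s)=O(e^{-s^{1/6}})$. By (A.12),
$$N(s):=\sup_{\sigma\ge s}|\ell_1(\sigma)|\le e^{-s^{1/7}}\quad\text{for large }s.\tag{A.14}$$
By (A.11), (A.1) and (A.2), $|\ell_1(s)|\le e^{s^{1/8}}|\ell_2(s)|+Ce^{-cs}$ for large $s$.

Put $\lambda=(1+\lambda_2)/2>1$. Choose $\gamma>0$ small enough for Lemma B.2 to apply below, and such that $(1-2\gamma)\lambda^{1/7}>1$.

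Apply that lemma at the point $\lambda_2s$, to the image of $D|_{[0,w_0]}$ under $q_1$ and the map $(q_2\circ q_1^{-1})/\lambda_2$. Take $r=(\lambda_2-\lambda)s$ and $\rho=\gamma r/2$. This gives
$$|\ell_2(s)|\le CN(\lambda s)^{1-\gamma}+Ce^{-cs}.$$
By (A.14), $e^{s^{1/8}}N(\lambda s)^\gamma\to0$. Therefore, for all large $s$,
$$N(s)\le\max\{N(\lambda s)^{1-2\gamma},\,e^{-cs}\}.$$
Since $(1-2\gamma)\lambda>1$, iteration yields
$$N(s)\le\max\{N(\lambda^js)^{(1-2\gamma)^j},\,e^{-cs}\}\quad\text{for every }j.$$
The first entry tends to zero as $j\to\infty$, by (A.14) and the choice of $\gamma$. So $|\ell_1(s)|\le e^{-cs}$ for large $s$. Lemma B.1 shows that $D$ vanishes near zero, which proves (L).

#### Part 4: Extension to all ranks

The Laplace transform of $D_t$ is $(R-c_0)L_t$, and $\log L_t(s)=o(s)$. By Lemma B.1,
$$y_0:=\inf\operatorname{supp}D_t\in(0,\infty]\quad\text{is the same for }t=1,2,3.\tag{A.15}$$
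Let $[0,w^*)$ be the largest initial interval on which $b$ and $\tilde b$ are both defined and equal. By (L), $w^*>0$.

*Almost surely, $D=0$ on $[0,w^*)$.* Otherwise $v=\inf\operatorname{supp}D$ lies in $(0,w^*)$, and $y_0=q_t(v)$ for each $t$. Then
$$(z_2-z_1)'b_{-1}(v)=(z_3-z_1)'b_{-1}(v)=0\quad\text{for some }v\in(0,\bar w).\tag{A.16}$$
I show that (A.16) defines a null set.

The convex cone of vectors $x$ for which $x'b$ is nondecreasing has an interior point $x^\circ$, by Assumptions 1 and 4. Perturbing $x^\circ$ in each coordinate direction shows that $b$ is a Lipschitz function of the scalar $x^{\circ\prime}b$.

By Assumption 6, $(0,\bar w)$ is a countable union of compact intervals, on each of which one coordinate of $b_{-1}$ is bounded away from zero. On such an interval, solve (A.16) for that coordinate of $z_2-z_1$ and of $z_3-z_1$. The solutions form a locally Lipschitz image of a subset of $\mathbb R^{2K-3}$ in $\mathbb R^{2K-2}$, which is null.

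*Next, $w^*=\bar w$.* Suppose $w^*<\bar w$. The previous step and (A.15) give $y_0\ge\max_tq_t(w^*)$. Since $b_{-1}(w^*)\ne0$, the three numbers $q_t(w^*)$ are almost surely distinct. After relabeling, there is $w^\dagger\in(w^*,\bar w)$ such that
$$\max\{q_1(w^\dagger),q_2(w^\dagger)\}<q_3(w^*)\le y_0$$
with positive probability. On this event, $\tilde\mu_t=c_0\mu_t$ on $[0,q_t(w^\dagger)]$ for $t=1,2$.

Fix $w\in[w^*,w^\dagger)$. By the full support of $G$, the measure $\tilde\mu_t$ has mass above $q_t(w)$. So there is a unique $\tilde w_t$ with $\tilde q_t(\tilde w_t)=q_t(w)$, and it satisfies $\tilde G[0,\tilde w_t]=c_0G[0,w]$. The full support of $\tilde G$ forces $\tilde w_1=\tilde w_2$.

The number $\tilde w_1$ depends on the history only through $z_1$. Fixing $z_1$ gives
$$x_2'[\tilde b(\tilde w_1)-b(w)]=0$$
on a set of $z_2$ of positive measure. Hence $\tilde b(\tilde w_1)=b(w)$, and multiplying by $x^{*\prime}$ gives $\tilde w_1=w$. The curves thus agree on $[0,w^\dagger)$, which contradicts the definition of $w^*$.

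*The candidate curve ends at $\bar w$.* Suppose it continues beyond $\bar w$. Assumption 6 gives $\tilde b_{-1}(\bar w)\ne0$, so the numbers $\tilde q_t(\bar w)$ are almost surely distinct. Also $y_0\ge\max_t\tilde q_t(\bar w)$.

Take the period with the smallest $\tilde q_t(\bar w)$. The measure $\mu_t$ has no mass above that point, so $\tilde\mu_t$ has none in the nonempty interval $(\tilde q_t(\bar w),y_0)$. This contradicts the full support of $\tilde G$.

*Conclusion.* The two curves have the same domain and are equal, and $\tilde G=c_0G$ almost surely. Both laws are probability measures, so $c_0=1$.

By Assumption 3, $g$ and $\tilde g$ are both the quantile function of $\mathrm E[G_{\mathbf X_i}]$. Hence $\tilde g=g$. It follows that $\tilde P_{\mathbf X_i}=P_{\mathbf X_i}$ almost surely and $\tilde\beta-\tilde\beta(0)=\beta-\beta(0)$. With Part 1, this proves the displayed statement of the theorem.

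Any observationally equivalent structure that satisfies Assumption 2 solves (4). Finally, $\psi_1$ vanishes on no interval, by the reflection argument in Part 1. So $\varphi_1/\psi_1$ determines the characteristic function of $\nu_{\mathbf x}$ on a dense set, and hence everywhere. ∎

### Proof of Proposition 2

Let $K=2$, let the $Z_{it}$ be iid $\mathrm{Unif}(0,1)$, and take $x^*=(1,0)'$. In all structures below, the periods are independent given the history. It is therefore enough to match the conditional law of each $Y_{it}$.

**(i)** For $j=1,2$, put
$$a_j^-=j+\min(z_1,z_2),\qquad a_j^+=j+\max(z_1,z_2),\qquad \lambda_j=a_j^-/a_j^+.$$
With iid uniform variables $\varepsilon_{jl}$, define
$$B_j=(1-\lambda_j)\sum_{l\ge0}\lambda_j^l\,\varepsilon_{jl}.$$
Separating the term $l=0$ shows that, given the history,
$$a_j^+B_j\overset d=a_j^-B_j+|z_2-z_1|\,\varepsilon,$$
where $\varepsilon$ is an independent uniform variable.

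Structure $j$ draws $(B_1,B_2)$ afresh in each period and sets
$$Y_{it}=(j+Z_{it})B_j+V_{it},\qquad V_{it}=a_{3-j}^-B_{3-j}.$$
In both structures, the outcome in the period with the smaller regressor has the law of $a_1^-B_1+a_2^-B_2$. In the other period it has the law of $a_1^-B_1+a_2^-B_2+|z_2-z_1|\varepsilon$. The two structures are thus observationally equivalent.

Given the history, $B_j$ has a continuous law with support $[0,1]$. Its unconditional quantile function $Q_j$ is therefore continuous and strictly increasing. Structure $j$ has $\beta(u)=Q_j(u)(j,1)'$, so its curve is linear and Assumptions 1–4 and 6 hold.

For small $w$, let $N=\lceil\log w/\log\lambda_j\rceil$. If the first $N$ innovations are at most $w$, then $B_j\le2w$. Hence $\mathrm P(B_j\le2w\mid\mathbf x)\ge w^N$, which gives Assumption 5(b).

Finally, $\mathrm E[B_j\mid\mathbf x]=1/2$, and
$$\mathrm{Var}(B_j)=\mathrm E\Big[\frac{|Z_{i2}-Z_{i1}|}{12\,(2j+Z_{i1}+Z_{i2})}\Big].$$
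This differs between $j=1$ and $j=2$, so $Q_1\ne Q_2$.

**(ii)** Let $Y_{it}=(1+Z_{it})B_{it}+V_{it}$. In the first structure, $(B_{it},V_{it})$ is uniform on the unit square. In the second, its conditional density at $(w,v)$ is
$$1+\epsilon\prod_{t=1}^T\big[\partial_w-(1+z_t)\partial_v\big]\,\chi(w)\chi(v),$$
where $\chi\in C_c^\infty(0,1)$ integrates to one. A small $\epsilon>0$ makes this positive for every history.

The $t$th differential operator annihilates functions of $(1+z_t)w+v$. Integration by parts shows that the conditional law of each $Y_{it}$ is the same in both structures.

The marginal density of $B_{it}$ changes from $1$ to $1+\epsilon\chi^{(T)}$. So its quantile function, which is the slope function, also changes. The curve is linear and this density equals one near zero. All assumptions other than independence therefore hold. ∎

### Proof of Theorem 3

Let $\varphi_i=(\varphi_t(\cdot\mid\mathbf X_i))_{t\le3}$. View it as an element of the Polish space of triples of functions in $L^1[-1,1]$ that are bounded by one. The function $\Gamma$ is bounded and jointly continuous, with the weak topology on $\mathcal P$. It is also uniformly Lipschitz in $\varphi$.

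Stone (1977) shows that nearest neighbor regression is $L^1$-consistent at an independent regressor draw whenever the response is integrable, $k_n\to\infty$ and $k_n/n\to0$. Apply this for each $\xi$ and use dominated convergence to get $\mathrm E\|\hat\varphi_i-\varphi_i\|_{L^1}\to0$. Thus replacing $\hat\varphi_i$ by $\varphi_i$ changes (5) by $o_p(1)$, uniformly in the parameters. Call the resulting criterion $S_n$.

At $(\beta,P_{\mathbf X_1},\dots,P_{\mathbf X_n})$, the first term of $S_n$ is zero by (4). The second is $o_p(1)$ by Assumption 3 and the law of large numbers. Hence $S_n(\hat\beta,\hat P_1,\dots,\hat P_n)=o_p(1)$.

Every subsequence has a further subsequence along which this convergence is almost sure. The empirical law of $(\mathbf X_i,\varphi_i)$ also converges weakly almost surely. Fix a sample point where both hold, and let $\tilde\beta\in\mathcal B$ be any limit point of $\hat\beta$ along that subsequence.

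The set $\mathcal P$ is compact, so the empirical laws of $(\mathbf X_i,\varphi_i,\hat P_i)$ are tight. Pass to a subsequence along which $\hat\beta\to\tilde\beta$ and these laws converge to some $\Pi$. Then
$$\int\Gamma(\mathbf x,\varphi,\tilde\beta,P)\,d\Pi=0,\qquad \int P\,d\Pi=\mathrm{Unif}(0,1).$$
Under $\Pi$, the pair $(\mathbf x,\varphi)$ has its population law.

Put $\tilde P_{\mathbf x}=\mathrm E_\Pi[P\mid\mathbf x]$. It belongs to $\mathcal P$, because $\mathcal P$ is compact and convex. It satisfies Assumption 3. It also solves (4) together with $\tilde\beta$, because (4) is linear in the rank distribution.

Theorem 1 and the normalization $\tilde\beta_0(0)=\beta_0(0)=0$ give $\tilde\beta=\beta$. Since $\mathcal B$ is compact and every limit point equals $\beta$, the subsequence criterion gives convergence in probability. ∎

## Appendix B Additional proofs

**Lemma B.1.** *Let $D$ be a finite signed measure on $[0,\infty)$. If its Laplace transform is $O(e^{-cs})$ as $s\to\infty$ through real values, then $D$ vanishes on $[0,c)$.*

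*Proof.* This is classical. The function $F(s)=\int_{[0,c)}e^{s(c-y)}dD(y)$ is entire and of exponential type. It is bounded on $\{\operatorname{Re}s\le0\}$, and by hypothesis on the positive real axis. The Phragmén–Lindelöf principle in the two right quadrants shows that $F$ is bounded, and hence constant. Since $F(s)\to0$ as $s\to-\infty$, $F=0$. ∎

**Lemma B.2 (Change of variable in a Laplace transform).** *Let $D$ be a finite signed measure on $[0,w_0]$ with Laplace transform $\ell$. Let $q:[0,w_0]\to[0,\infty)$ be increasing and equal near zero to a convergent power series $w+O(w^2)$. There are $c,C>0$ such that, whenever $C\sqrt s\le\rho\le cs$ and $2\rho<r\le s/2$,*
$$\Big|\int e^{-sq}dD-\ell(s)\Big|\le\frac{Cs}{\rho^2}\Big(\max_{\sigma\in[s-r,\,s+r]}|\ell(\sigma)|\Big)^{1-2\rho/r}+Ce^{-c\rho^2/s}.$$

*Proof.* Scale $D$ to have total variation at most one. Choose $B\ge1$ and $w_1\in(0,w_0]$ such that the power series satisfies $|q(w)-w|\le B|w|^2$ for complex $|w|\le w_1$. Put
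$$J=\Big\lfloor\frac{\rho^2}{4e^2Bs}\Big\rfloor,\qquad v=\Big(\frac J{Bs}\Big)^{1/2}.$$
For suitable $c$ and $C$, $J\ge2$ and $Bv\le\min\{w_1,1/(6e^2)\}$.

Expand
$$e^{-s[q(w)-w]}=1+\sum_{j\ge2}c_jw^j,$$
and let $p_J$ be the Taylor polynomial of degree $J$. Cauchy's inequality on circles of radius $(j/Bs)^{1/2}$ and $v$ gives
$$|c_j|\le e^j(Bs/j)^{j/2}\quad(2\le j\le J),\qquad |c_j|\le e^Jv^{-j}\quad(j\ge2).$$

*The polynomial terms.* Let $M$ be the maximum of $|\ell|$ on the complex disc $|\sigma-s|\le\rho$. Then
$$\Big|\int w^je^{-sw}dD\Big|=|\ell^{(j)}(s)|\le(j/\rho)^jM.$$
Therefore
$$\Big|\int e^{-sw}p_J(w)\,dD-\ell(s)\Big|\le M\sum_{j=2}^J\Big(\frac j{4J}\Big)^{j/2}\le\frac MJ\sum_{j\ge2}j2^{-j}\le\frac{2M}J.$$

*The remainder.* For $0\le w\le v/e^2$,
$$|e^{-sq(w)}-e^{-sw}p_J(w)|\le e^J\sum_{j>J}e^{-2j}\le e^{-J}.$$
For $w>v/e^2$, use $sv=J/(Bv)\ge6e^2J$. Monotonicity gives $q(w)\ge v/(2e^2)$, so $e^{-sq(w)}\le e^{-3J}$. Since $J/v\le s/2$,
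$$|e^{-sw}p_J(w)|\le(J+1)e^Je^{Jw/v-sw}\le e^{2J-sw/2}\le e^{-J}.$$
The total error is thus at most $2M/J+2e^{-J}$.

*From the disc to the interval.* On $\{\operatorname{Re}\sigma\ge0\}$, $|\ell(\sigma)|\le1$. In the upper half-disc with center $s$ and radius $r$, the harmonic measure of the arc at $s+z$ is
$$\frac2\pi\arg\frac{r+z}{r-z}\le\frac{2|z|}r.$$
The lower half-disc is symmetric. The maximum principle for the subharmonic function $\log|\ell|$ gives
$$M\le\Big(\max_{\sigma\in[s-r,\,s+r]}|\ell(\sigma)|\Big)^{1-2\rho/r}.$$
Since $J\ge\rho^2/(8e^2Bs)$, the lemma follows. ∎
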